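\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dive}{\nabla\!\cdot}
\newcommand{\Cp}{\mathcal C_p}
\newcommand{\X}{\mathcal X_\Omega}
\newcommand{\eps}{\varepsilon}

\title[Uniqueness at a boundary vacuum]{BOUNDARY CURRENTS\\ AND THE UNIQUENESS THRESHOLD FOR\\ NO-FLUX FOKKER--PLANCK EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A density--flux pair $(p,J)$ in a bounded domain defines a no-flux Fokker--Planck equation with drift $J/p+\frac12\nabla\log p$. Cont proved uniqueness for this equation in a weighted energy class when $p$ and $J$ are $C^1$ up to the boundary and $p$ vanishes there. He left the unweighted class open. We determine how far his theorem extends.

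Let $\rho$ be the distance to the boundary and suppose that $p\asymp P(\rho)$ and $|J|\lesssim G(\rho)$. Here $P$ and $G$ are regularly varying, $P$ is nondecreasing, and $G$ is nonincreasing with index greater than $-1$. In every smooth bounded domain of dimension at least two, weighted uniqueness holds for all such pairs if and only if $\int_0 P(r)\,r^{-2}G(r)^{-1}\,dr=\infty$. In dimension at least three the counterexample pairs are stationary and smooth in the interior, and they include bounded fluxes with a smooth density vanishing quadratically at the wall.

We also settle the unweighted problem under Cont's hypotheses. Uniqueness holds for nonnegative solutions. It can fail for signed solutions, even when $J=0$ and $p$ is smooth up to the boundary.
\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Fokker--Planck equations; reflected diffusions; no-flux condition; singular drift; non-uniqueness.

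\tableofcontents

%=====================================================================
\section{Density flows with a boundary vacuum}
%=====================================================================

\subsection{The diffusion attached to a density--flux pair}

Reflected diffusion models \cite{LE,Fish} generate samples in a bounded domain $\Omega\subset\R^d$ by reversing a flow of probability densities. The flow is described by a density $p$ and a flux $J$ with
\[
\partial_tp+\dive J=0\quad\text{in }\Omega,\qquad J\cdot\nu=0\quad\text{on }\partial\Omega .
\]
Such a pair suggests two dynamics. One is the probability-flow ODE, with velocity $v=J/p$. The other is the diffusion with unit noise and drift $f=v+\frac12\nabla\log p$, whose Fokker--Planck equation is
\begin{equation}\label{FP}
\partial_tq+\dive J_q=0,\qquad J_q:=fq-\tfrac12\nabla q,\qquad J_q\cdot\nu=0\quad\text{on }\partial\Omega .
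\end{equation}
By construction $q=p$ is a solution. If $p$ vanishes at the wall, the drift is singular there, and it is not clear that the drift and the initial law determine the marginals.

Write $\rho=\operatorname{dist}(\cdot,\partial\Omega)$ and $\Omega_T=\Omega\times(0,T)$. Cont \cite{Cont} constructed a \emph{boundary current}: a smooth pair with $p\asymp\rho$ and nonzero tangential flux at the wall, so that $v$ grows like $1/\rho$. It has no regular Lagrangian flow, and yet \eqref{FP} has at most one solution with a given datum in the weighted class
\[
\Cp=\Big\{q\ge0:\ q/p\in L^\infty(\Omega_T),\ \ \iint_{\Omega_T}p\,|\nabla(q/p)|^2<\infty\Big\}.
\]
His uniqueness theorem \cite[Theorem 4.3]{Cont} holds on $C^{1,1}$ domains and on the periodic strip, under the assumption
\begin{equation}\tag{W}\label{W}
p,J\in C^1(\bar\Omega\times[0,T]),\qquad 0<p\le C\rho\quad\text{in }\Omega .
\end{equation}
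It uses no quantitative lower bound on $p$. Uniqueness in the unweighted class is stated as open in \cite[Remark 4.4]{Cont}. The unweighted energy class of that paper is
\[
\X=\{q\in L^\infty(\Omega_T):\ \nabla q\in L^2(\Omega_T)\}.
\]
We ask:
\begin{center}
How strong a current can a boundary vacuum carry\\ before the density flow ceases to be unique?
\end{center}

\subsection{Main results}

We measure the density and the flux by two \emph{profiles} $P,G:(0,\infty)\to(0,\infty)$. Throughout, $P$ is nondecreasing, $G$ is nonincreasing, and both are regularly varying at $0$: there are $\beta,\gamma\ge0$ such that, for every $a>0$,
\[
P(ar)/P(r)\to a^{\beta},\qquad G(ar)/G(r)\to a^{-\gamma}\qquad(r\downarrow0).
\]
A pair has \emph{type $(P,G)$} if $C^{-1}P(\rho)\le p\le CP(\rho)$ and $|J|\le CG(\rho)$ for some $C$. Admissible pairs and no-flux solutions are defined in Section \ref{sec:prelim}. As in \cite{Cont}, the boundary condition is imposed through test functions that need not vanish on $\partial\Omega$. The threshold is
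\begin{equation}\label{D}
\boxed{\ \int_0^1\frac{P(r)}{r^2\,G(r)}\,dr=\infty .\ }
\end{equation}

\begin{thmx}[Uniqueness criterion; Section \ref{sec:A}]\label{A}
Let $\Omega$ be a bounded Lipschitz domain, let $\gamma<1$, and assume \eqref{D}. For every admissible pair of type $(P,G)$ and every initial datum, \eqref{FP} has at most one no-flux solution in $\Cp$.
\end{thmx}

\begin{thmx}[Branching boundary currents; Section \ref{sec:B}]\label{B}
Let $\Omega\subset\R^d$ be a smooth bounded domain, let $T>0$, and assume that the integral in \eqref{D} is finite. In each of the following cases there is an admissible pair $(p,J)$ for which \eqref{FP} has a continuum of no-flux solutions in $\Cp$, all with initial datum $p_0$ and all between $p/2$ and $3p/2$.
\begin{itemize}
\item[(i)] $d\ge3$. Here $p$ may be any prescribed positive probability density in $C^\infty(\Omega)$ with $p\lesssim P(\rho)$. The flux is independent of time, smooth in $\Omega$, and satisfies $|J|\lesssim G(\rho)$.
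\item[(ii)] $d=2$ and $\gamma<1$. Here the pair depends on time and has type $(P,G)$.
\end{itemize}
\end{thmx}

The criterion has a simple meaning. The quantity
\begin{equation}\label{omega}
\omega(r)=rG(r)/P(r)
\end{equation}
is the P\'eclet number at distance $r$ from the wall, that is, the ratio of transport to diffusion at that scale. A pattern of size $r$ carried across a layer of thickness $r$ loses a fraction of about $1/\omega(r)$ of its contrast. Condition \eqref{D} says that these losses have infinite sum over the dyadic layers. If the sum is finite, two streams can arrive at the same boundary points without mixing, and the no-flux condition does not say along which of two outgoing streams each should continue.

The next two theorems answer the question about the unweighted class.

\begin{thmx}[Nonnegative solutions; Section \ref{sec:C}]\label{C}
Let $\Omega$ be a bounded $C^{1,1}$ domain or the periodic strip. Let $(p,J)$ be admissible, with $p\lesssim\rho$ and with $J$ and $\partial_tp$ bounded. Assume one of the following:
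\begin{itemize}
\item[(a)] $J$ is continuous on $\bar\Omega\times[0,T]$ and $J\cdot\nu=0$ on $\partial\Omega$;
\item[(b)] $p\gtrsim P(\rho)$ for a profile with $\int_0^1P(r)r^{-2}\,dr=\infty$;
\item[(c)] $d=2$, the pair is independent of time, and $p\asymp P(\rho)$ for some profile $P$.
\end{itemize}
Then any two nonnegative no-flux solutions of \eqref{FP} satisfy
\[
\|q^1_t-q^2_t\|_{L^1}\le\|q^1_0-q^2_0\|_{L^1},\qquad 0\le t\le T.
\]
In particular, under \eqref{W}, nonnegative no-flux solutions in $\X$ are unique.
\end{thmx}

\begin{thmx}[Signed solutions; Section \ref{sec:C}]\label{S}
On the unit disc there is a stationary pair satisfying \eqref{W}, with $p\in C^\infty(\bar\Omega)$ and $J=0$, for which \eqref{FP} has two different sign-changing no-flux solutions in $\X$ with the same initial datum.
\end{thmx}

\subsection{Sharpness}

Put $\ell=\log(e+1/\rho)$. In any smooth bounded domain of dimension $d\ge2$, Theorems \ref{A} and \ref{B} give the following table, where $a,\beta\ge0$ and $0\le\gamma<1$.
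\[
\begin{array}{c|c|c}
\text{density}&\text{flux}&\text{uniqueness in $\Cp$ for all such pairs}\\ \hline
p\asymp\rho^\beta&|J|\lesssim\rho^{-\gamma}&\text{if and only if }\beta+\gamma\le1\\
p\asymp\rho&|J|\lesssim\ell^{a}&\text{if and only if }a\le1\\
p\asymp\rho\,\ell^{-a}&|J|\lesssim1&\text{if and only if }a\le1
\end{array}
\]
Thus the growth $|v|\lesssim1/\rho$ of Cont's boundary current is the critical power, and exactly one power of the logarithm can be added to it.

In \eqref{W}, the $C^1$ regularity of $J$ can be lowered to continuity, by Theorem \ref{C}(a). For $d\ge3$ it cannot be lowered to boundedness: apply Theorem \ref{B}(i) with $G=1$ and a density $p\asymp\rho^2$ in $C^\infty(\bar\Omega)$. For bounded fluxes, uniqueness comes from a \emph{lower} bound on the density. Theorem \ref{C}(c) shows that time dependence cannot in general be removed from Theorem \ref{B}(ii).

\subsection{Earlier work}

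Uniqueness theories for irregular drifts \cite{LBL,BKRS,Por,BCC} typically assume square integrability of the drift, weak differentiability, or a Lyapunov function. For the boundary current even $\int|J|^2/p$ is infinite. The closest result to ours is \cite[Theorem 4.3]{Cont}, and we use its cancellation between transport and the time derivative of the weight. That proof cuts off the wall. We replace the solution near the wall by local averages, which leaves a quadratic remainder in the manner of Constantin, E and Titi \cite{CET}. For unweighted Dirichlet problems, Zhikov \cite{Zhi} obtained uniqueness under logarithmic-type growth of a stream matrix. Theorem \ref{C} follows the classical principle that conservativeness implies uniqueness of probability solutions; see \cite{BKRS}.

Without diffusion, non-uniqueness caused by fine mixing goes back to Aizenman \cite{Aiz} and Depauw \cite{Dep}, and was placed at a wall by Crippa, Donadello and Spinolo \cite{CDS}. With diffusion and constant density, Zhikov \cite{Zhi} gave an example with a point singularity, and Moerschell and Sorella \cite{MS} gave time-dependent examples in $L^s$ for $s<2$. Our construction also borrows branching pipes from \cite{Kum}, contact along a fractal set from \cite{BDS}, the comparison of two smooth approximations from \cite{CCS}, and planar pinching from \cite{ACM}. The new point is the exact balance between vacuum and current.

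\subsection{Outline}

Section \ref{sec:prelim} contains the definitions and two standard lemmas. Theorem \ref{A} is proved in Section \ref{sec:A}, Theorem \ref{B} in Section \ref{sec:B}, and Theorems \ref{C} and \ref{S} in Section \ref{sec:C}. Section \ref{sec:disc} lists what remains open.

%=====================================================================
\section{Definitions and preliminary results}\label{sec:prelim}
%=====================================================================

Spatial integrals are over $\Omega$ unless indicated otherwise. The weak form of a conservation law with density $q$, flux $F$ and datum $q_0$ is
\begin{equation}\label{NF}
\int_0^T\!\!\int(q\,\partial_t\varphi+F\cdot\nabla\varphi)+\int q_0\,\varphi(\cdot,0)=0 .
\end{equation}

\begin{definition}[Admissible pair]
A pair $(p,J)$ is \emph{admissible} if $p\in C^1(\Omega\times[0,T])$ is positive and bounded, $\int p_t=1$, $J\in L^1(\Omega_T)\cap L^\infty_{\rm loc}(\Omega\times[0,T])$, and \eqref{NF} holds with $(q,F)=(p,J)$ for all $\varphi\in C_c^\infty(\bar\Omega\times[0,T))$.
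\end{definition}

\begin{definition}[Solutions]
A function $q\in L^\infty_{\rm loc}(\Omega\times[0,T])$ with $\nabla q\in L^2_{\rm loc}(\Omega\times[0,T])$ is an \emph{interior solution} of \eqref{FP} if \eqref{NF} holds with $F=J_q$ for all $\varphi\in C_c^\infty(\Omega\times[0,T))$. It is a \emph{no-flux solution} if, in addition, $q_0$, $q$ and $J_q$ are integrable and \eqref{NF} holds for all $\varphi\in C_c^\infty(\bar\Omega\times[0,T))$.
\end{definition}

By mollification, Lipschitz test functions are allowed in both cases. An interior solution has a representative in $C([0,T];L^2_{\rm loc}(\Omega))$, which we always use. For $h=q/p$ we have
\[
J_q=hJ-\tfrac12p\nabla h .
\]

\begin{lemma}[Interior chain rule]\label{chain}
Let $q^1,\dots,q^k$ be interior solutions and $h=(q^1/p,\dots,q^k/p)$. If $\Phi\in C^2(\R^k)$ and $\chi$ is Lipschitz with compact support in $\Omega$, then $t\mapsto\int p\,\Phi(h)\chi$ is absolutely continuous and
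\begin{equation}\label{ren}
\frac d{dt}\int p\,\Phi(h)\chi=\int\Big(\Phi(h)J-\tfrac12p\nabla[\Phi(h)]\Big)\cdot\nabla\chi-\frac12\sum_{i,j}\int p\,\chi\,\partial_{ij}\Phi(h)\,\nabla h^i\cdot\nabla h^j .
\end{equation}
\end{lemma}

\begin{proof}
On $U\Subset\Omega$ the density $p$ is $C^1$ and bounded below. Hence each $h^i$ is bounded, belongs to $L^2_tH^1(U)$, and has time derivative in $L^2_tH^{-1}(U)$. Since $\dive J=-\partial_tp$,
\[
p\,\partial_th^i+J\cdot\nabla h^i=\tfrac12\dive(p\nabla h^i).
\]
Test with $\partial_i\Phi(h)\chi$, sum over $i$, and use $\dive J=-\partial_tp$ again. The chain rule in time is justified by mollifying in $t$.
\end{proof}

\begin{lemma}[Compactly supported fluxes]\label{exist}
Let $(p,J)$ be admissible, and suppose that $J$ and $\partial_tp$ vanish for $x$ outside a compact set $K\subset\Omega$. For measurable $0\le h_0\le1$ there is a no-flux solution $q=ph$ with datum $p_0h_0$ such that $0\le h\le1$ and
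\begin{equation}\label{energy}
\int p_th_t^2+\int_0^t\!\!\int p|\nabla h|^2=\int p_0h_0^2,\qquad0\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
Let $H=\{u\in H^1_{\rm loc}(\Omega):\int p_0(u^2+|\nabla u|^2)<\infty\}$. This space contains $C^\infty(\bar\Omega)$. In terms of $u=q/p_0$ the flux is $bu-\frac12p_0\nabla u$, with $b$ bounded and supported in $K$. The corresponding bilinear forms are bounded on $H$ and satisfy a G\aa rding inequality in $L^2(p_0)$. Lions' theorem \cite{Lions} gives a solution $u\in L^2_tH$ with $\partial_tu\in L^2_tH'$.

The factor $p_0/p$ is $C^1$ and equals $1$ outside $K$, so $h$ lies in the same spaces. The computation of Lemma \ref{chain} is therefore valid with $\chi=1$ for $\Phi(h)=h^2$, $(h-1)_+^2$ and $(-h)_+^2$. These three choices give the assertions.
\end{proof}

We shall also use Potter's bounds \cite[Theorem 1.5.6]{BGT}. If $W$ is regularly varying at $0$ with index $\alpha$, then for each $\eps>0$ and all small $0<r\le R$,
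\begin{equation}\label{potter}
C_\eps^{-1}(r/R)^{\alpha+\eps}\le W(r)/W(R)\le C_\eps(r/R)^{\alpha-\eps}.
\end{equation}
In particular, a profile takes comparable values at comparable small arguments.

%=====================================================================
\section{The uniqueness criterion}\label{sec:A}
%=====================================================================

Assume the hypotheses of Theorem \ref{A}. In this section $q=ph$ is a no-flux solution, of any sign, with $h$ bounded and $\iint p|\nabla h|^2<\infty$. We prove that it satisfies \eqref{energy}. Applied to the difference of two solutions, this gives Theorem \ref{A}.

\subsection{An energy identity with boundary averages}

Fix a small $c>0$ depending on $\Omega$. For small $\delta$, let $(x_i)$ be a maximal $c\delta$-separated subset of $\partial\Omega$, and put
\[
b_i=\Big(3-\frac{|x-x_i|}{c\delta}\Big)_+,\qquad\varphi_i=\frac{b_i}{\max(1,\sum_jb_j)},\qquad\chi=1-\sum_i\varphi_i .
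\]
Then $0\le\chi\le1$, $\chi=0$ on $\{\rho\le c\delta\}$, $\chi=1$ on $\{\rho\ge3c\delta\}$, and $|\nabla\varphi_i|\le C/\delta$.

Near $x_i$ write $\Omega$ as the region $x_d>\phi(x')$ above a Lipschitz graph, and let
\[
Q_i=\{|x'-x_i'|_\infty<\delta/2,\ \ 0<x_d-\phi(x')<\delta\}.
\]
For $c$ small, $\varphi_i$ vanishes on $\Omega\setminus Q_i$. The sets $Q_i$ have bounded overlap. Each is uniformly bi-Lipschitz to the cube $(0,\delta)^d$, with $\rho$ comparable to the last coordinate. Define
\[
m_i(t)=\int p\varphi_i,\qquad a_i(t)=\frac1{m_i}\int ph\varphi_i,\qquad\mathcal E_\delta(t)=\int ph^2\chi+\sum_im_ia_i^2 .
\]
We have $m_i\asymp\delta^dP(\delta)$ and $|\mathcal E_\delta(t)-\int p_th_t^2|\le C\delta$.

\begin{lemma}[Averaged energy identity]\label{avg}
The function $\mathcal E_\delta$ is absolutely continuous, and
\begin{equation}\label{id}
\mathcal E_\delta'+\int p|\nabla h|^2\chi=\sum_i\int\Big((h-a_i)\,p\nabla h-(h-a_i)^2J\Big)\cdot\nabla\varphi_i .
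\end{equation}
\end{lemma}

\begin{proof}
The no-flux conditions for $p$ and $q$, tested with $\varphi_i$, give
\[
m_i'=\int J\cdot\nabla\varphi_i,\qquad(m_ia_i)'=\int\big(hJ-\tfrac12p\nabla h\big)\cdot\nabla\varphi_i .
\]
Hence
\[
(m_ia_i^2)'=2a_i(m_ia_i)'-a_i^2m_i'=\int\big((2a_ih-a_i^2)J-a_ip\nabla h\big)\cdot\nabla\varphi_i .
\]
By Lemma \ref{chain},
\[
\frac d{dt}\int ph^2\chi=\int(h^2J-ph\nabla h)\cdot\nabla\chi-\int p|\nabla h|^2\chi .
\]
Add these identities and use $\nabla\chi=-\sum_i\nabla\varphi_i$.
\end{proof}

\begin{lemma}[Hardy--Poincar\'e inequality]\label{hardy}
For $W=P$ and for $W=G$, and for a.e.\ $t$,
\[
\int_{Q_i}W(\rho)(h-a_i)^2\le C\int_{Q_i}\rho^2W(\rho)|\nabla h|^2 .
\]
\end{lemma}

\begin{proof}
Put $\mathcal W(s)=\int_0^sW$. Then $\mathcal W(s)\le CsW(s)$. For $P$ this follows from monotonicity, and for $G$ from \eqref{potter} and $\gamma<1$. If $u$ is bounded and locally absolutely continuous on $(0,\delta]$ with $u(\delta)=0$, integration by parts and the Cauchy--Schwarz inequality give
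\[
\int_0^\delta Wu^2\le2\int_0^\delta\mathcal W\,|uu'|,\qquad\text{hence}\qquad\int_0^\delta Wu^2\le C\int_0^\delta s^2W\,|u'|^2 .
\]
Flatten $Q_i$ to a cube and let $\bar h$ be the mean of $h$ over its upper half. Apply the last inequality on vertical lines to $\min(1,2-2s/\delta)(h-\bar h)$, and use the ordinary Poincar\'e inequality on the upper half. This proves the lemma with $\bar h$ in place of $a_i$.

By Jensen's inequality and the case $W=P$ of what we have just proved,
\[
(a_i-\bar h)^2\le\frac C{\delta^dP(\delta)}\int_{Q_i}\rho^2P(\rho)|\nabla h|^2 .
\]
Multiply by $\int_{Q_i}W(\rho)\le C\delta^dW(\delta)$. Since $W/P$ is nonincreasing, $W(\delta)P(\rho)/P(\delta)\le CW(\rho)$ on $Q_i$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{A}}

\begin{proof}
\emph{Step 1: the two errors.} By Lemma \ref{hardy} and the Cauchy--Schwarz inequality, the absolute value of the right side of \eqref{id} has time integral at most
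\[
C\iint_{\{\rho<C\delta\}}p|\nabla h|^2+C\,I(\delta),\qquad I(\delta):=\frac1\delta\iint_{\{\rho<C\delta\}}\rho^2G(\rho)|\nabla h|^2 .
\]
The first term tends to $0$ with $\delta$.

\emph{Step 2: choice of scales.} The function $\omega$ in \eqref{omega} has index $1-\beta-\gamma$, and \eqref{D} reads $\int_0dr/(r\omega(r))=\infty$. So the index is nonnegative, and \eqref{potter} gives $\omega(\rho)\le C(\delta/\rho)^{1/2}\omega(\delta)$ for $\rho<C\delta$. Since $\rho^2G(\rho)=\rho\,\omega(\rho)P(\rho)$,
\[
\frac{I(\delta)}{\omega(\delta)}\le C\iint_{\{\rho<C\delta\}}\Big(\frac\rho\delta\Big)^{1/2}p|\nabla h|^2 .
\]
Integrating against $d\delta/\delta$ and exchanging the integrals, we find, for small $\delta_0$,
\[
\int_0^{\delta_0}I(\delta)\,\frac{d\delta}{\delta\,\omega(\delta)}\le C\iint p|\nabla h|^2<\infty .
\]
By \eqref{D}, there is a sequence $\delta_k\downarrow0$ with $I(\delta_k)\to0$. Integrate \eqref{id} over $(0,t)$ and pass to the limit along this sequence. The result is \eqref{energy}.
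\end{proof}

%=====================================================================
\section{Branching boundary currents}\label{sec:B}
%=====================================================================

The current consists of four trees of pipes that accumulate on the same part of the wall. Trees $1$ and $2$ carry mass towards the wall, and trees $3$ and $4$ carry it back. If the trees are cut near the wall, the circuit can be closed in two ways: $1\to3$, $2\to4$, or $1\to4$, $2\to3$. The two closed currents have the same limit. We show that their solutions do not.

\subsection{Two ways of closing a circuit}

Suppose that $(p,J)$ and $(p_n,J_n^\pm)$ are defined for $t\ge0$ and are admissible on bounded time intervals. Assume the following.
\begin{itemize}
\item[(H1)] For each $n$, $J_n^\pm$ and $\partial_tp_n$ vanish outside a compact subset of $\Omega$. We have $p_n\asymp p$ uniformly in $n$, and $p_n=p$ on any given compact subset of $\Omega$ for $n$ large. Also $J_n^\pm\to J$ in $L^1$ on bounded time intervals.
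\item[(H2)] There are functions $\Theta_n^\pm\in H^1(\Omega\times(0,2))$, with values in $[0,1]$ and vanishing near $\partial\Omega$, such that $\Theta_n^+(\cdot,0)$ converges a.e.\ and $\sup_n\int_0^2\!\int p|\nabla\Theta_n^\pm|^2<\infty$.
\item[(H3)] There is a bounded $g=g(x)$ with compact support in $\Omega$ such that, for $0<t<2$,
\[
p_n\partial_t\Theta_n^++J_n^+\cdot\nabla\Theta_n^+=0,\qquad p_n\partial_t\Theta_n^-+J_n^-\cdot\nabla\Theta_n^-=g,\qquad\int g\,\Theta_n^+=1 .
\]
\end{itemize}

\begin{lemma}[Switching lemma]\label{switch}
Assume \textup{(H1)--(H3)} and let $T>0$. For $\lambda$ large, the pair $\big(p(x,\lambda t),\lambda J(x,\lambda t)\big)$ has a continuum of solutions as in Theorem \ref{B}.
\end{lemma}

\begin{proof}
Let $\lambda\ge2/T$. Apply Lemma \ref{exist} to the accelerated versions of $(p_n,J_n^\pm)$, with $h_0=\Theta_n^+(\cdot,0)$ for both signs. In the original time variable we obtain functions $0\le h_n^\pm\le1$ on $(0,\lambda T)$ solving
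\[
\partial_t(p_nh)+\dive(hJ_n^\pm)=\frac1{2\lambda}\dive(p_n\nabla h),\qquad\frac d{dt}\int p_nh^2=-\frac1\lambda\int p_n|\nabla h|^2 .
\]
In particular $\iint p_n|\nabla h_n^\pm|^2\le\lambda$. Testing with $\Theta=\Theta_n^\pm$ gives
\begin{equation}\label{test}
\frac d{dt}\int p_nh\Theta=\int h\,(p_n\partial_t\Theta+J_n^\pm\cdot\nabla\Theta)-\frac1{2\lambda}\int p_n\nabla h\cdot\nabla\Theta .
\end{equation}
Constants below do not depend on $n$ or $\lambda$.

For the sign $+$, the integral $\int p_n\Theta^2$ is constant by (H3). Therefore
\[
\frac d{dt}\int p_n(h-\Theta)^2=\frac1\lambda\int p_n\big(\nabla h\cdot\nabla\Theta-|\nabla h|^2\big)\le\frac1{4\lambda}\int p_n|\nabla\Theta|^2 ,
\]
and $\int p_n(h_n^+-\Theta_n^+)^2\le C/\lambda$ on $[0,2]$. For the sign $-$, integrate \eqref{test} over $(0,2)$ and use $0\le\int p_nh\Theta\le1$. The two cases give
\begin{equation}\label{gap}
\int_0^2\!\!\int g\,h_n^+\ge2-C\lambda^{-1/2},\qquad\int_0^2\!\!\int g\,h_n^-\le1+C\lambda^{-1/2}.
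\end{equation}

Fix $\lambda$ with $C\lambda^{-1/2}<1/2$. Along a subsequence, $h_n^\pm\to h^\pm$ weakly-$*$ in $L^\infty$ and $p_n\nabla h_n^\pm\to p\nabla h^\pm$ weakly in $L^2$. By (H1) we can pass to the limit in the weak formulation. After rescaling time, $ph^+$ and $ph^-$ are no-flux solutions in $\Cp$ with the same datum, and they differ by \eqref{gap}. The required solutions are $p\,(1+s(h^+-h^-))$ with $|s|\le1/2$.
\end{proof}

\subsection{A stationary current: proof of Theorem \ref{B}(i)}\label{sec:3d}

\begin{proof}
\emph{Step 1: the skeleton.} We first work in $\{x_3>0\}\subset\R^3$, and measure distances in the hyperbolic metric $|dx|/x_3$. For a dyadic square $S\subset[0,1]^2$ of side $2^{-n}$ with lower left corner $a_S$, the map $\Lambda_Sx=(a_S,0)+2^{-n}x$ is an isometry. Let $B=(0,1)^2\times(\frac12,1)$. The boxes $\Lambda_SB$ are disjoint. Let $S_1,\dots,S_4$ be the children of the unit square, and mark four distinct points $z^1,\dots,z^4$ in $(0,1)^2\times\{1\}$. Choose polygonal sets as follows:
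\begin{itemize}
\item four disjoint trees $\Gamma^j$, where $\Gamma^j$ joins $z^j$ to $\Lambda_{S_1}z^j,\dots,\Lambda_{S_4}z^j$;
\item disjoint arcs $\Gamma^{13},\Gamma^{24}$ and disjoint arcs $\Gamma^{14},\Gamma^{23}$, where $\Gamma^{jk}$ joins $z^j$ to $z^k$;
\item disjoint arcs $\Gamma'$ from $z^3$ to $z^1$ and $\Gamma''$ from $z^4$ to $z^2$.
\end{itemize}
Apart from their endpoints, $\Gamma'$ and $\Gamma''$ lie in $(0,1)^2\times(1,2)$ and the other sets lie in $B$. Disjointness is possible by general position in dimension three.

The \emph{pieces} are $\Gamma'$, $\Gamma''$ and the images of the other sets under the maps $\Lambda_S$. The \emph{generation} of such an image is that of $S$. Pieces within distance $1$ of each other have only finitely many relative positions. Hence there is $\eps\in(0,\frac1{10})$ such that disjoint pieces are more than $3\eps$ apart. The \emph{tube} of a piece is its open $\eps$-neighbourhood.

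\emph{Step 2: the number of pipes.} Let $N_n$ be the least power of $4$ with
\[
N_n\ge\max_{0\le k\le n}4^kG(1)/G(2^{-k}).
\]
Then $N_0=1$ and, since $G$ is nonincreasing, $m_n:=N_{n+1}/N_n\in\{1,4\}$. Bounding the maximum by a sum and using the monotonicity of $P$, we get
\begin{equation}\label{sum}
\sum_nN_n2^{-n}P(2^{-n})\le C\sum_k\frac{4^k}{G(2^{-k})}\sum_{n\ge k}2^{-n}P(2^{-n})\le C\sum_k\frac{2^kP(2^{-k})}{G(2^{-k})}<\infty .
\end{equation}
The last sum is finite because the integral in \eqref{D} is finite. Let $\mathcal S_0$ consist of the unit square, and let $\mathcal S_{n+1}$ consist of the first $m_n$ children of each square in $\mathcal S_n$. Then $\#\mathcal S_n=N_n$.

\emph{Step 3: the fields.} Let $\eta^j$ be a smooth probability density with compact support in the $\eps$-ball about $z^j$, and let $\eta_S^j$ be its push-forward under $\Lambda_S$. In a connected open set, every test function of integral zero is the divergence of a smooth compactly supported field. So there are smooth fields with the following divergences, compactly supported in the tubes of the indicated pieces:
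\[
\begin{array}{l|l|l}
\text{field}&\text{divergence}&\text{pieces}\\ \hline
U^{j,m}\ \ (m=1,4)&\eta^j-\frac1m\sum_{i\le m}\eta^j_{S_i}&\Gamma^j\\
Z^+&(\eta^1-\eta^3)+(\eta^2-\eta^4)&\Gamma^{13},\Gamma^{24}\\
Z^-&(\eta^1-\eta^4)+(\eta^2-\eta^3)&\Gamma^{14},\Gamma^{23}\\
R'&\eta^3-\eta^1&\Gamma'\\
R''&\eta^4-\eta^2&\Gamma''
\end{array}
\]
For a field $U$ let $[U]_n=N_n^{-1}\sum_{S\in\mathcal S_n}4^n\,U\circ\Lambda_S^{-1}$. With $(e_1,e_2,e_3,e_4)=(1,1,-1,-1)$, put
\[
\mu_n^j=\frac1{N_n}\sum_{S\in\mathcal S_n}\eta^j_S,\qquad Y_n^j=[U^{j,m_n}]_n,\qquad Y_n=\sum_je_jY_n^j ,\qquad R=R'+R''.
\]
Then $\dive Y_n^j=\mu_n^j-\mu_{n+1}^j$. Define
\begin{equation}\label{fields}
J=R+\sum_{k\ge0}Y_k,\qquad J_n^\pm=R+\sum_{k<n}Y_k+[Z^\pm]_n\qquad(n\ge2).
\end{equation}
The divergences telescope, so $J_n^\pm$ is divergence free. The fields $Y_n$ and $[Z^\pm]_n$ are bounded by $C4^n/N_n\le CG(2^{-n})$. Their supports lie in $\{x_3\asymp2^{-n}\}$ and have volume at most $CN_n8^{-n}$. Thus their $L^1$ norms are $O(2^{-n})$, and $J_n^\pm\to J$ in $L^1$.

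\emph{Step 4: the functions $\Theta_n^\pm$.} Consider only the pieces used in $J_n^\pm$. Let $K_n^+$ be the union of $\Gamma'$, the copies of $\Gamma^1$ and $\Gamma^3$ in generations $k<n$, and the copies of $\Gamma^{13}$ in generation $n$. Let $K_n^-$ be the union of the copies of $\Gamma^1$ and $\Gamma^4$ in generations $k<n$ and the copies of $\Gamma^{14}$ in generation $n$. Set
\begin{equation}\label{colour}
\Theta_n^\pm=\min\Big\{1,\big(2-\eps^{-1}\operatorname{dist}_{\rm hyp}(\cdot,K_n^\pm)\big)_+\Big\}.
\end{equation}
Every piece used in $J_n^+$ is contained in $K_n^+$ or disjoint from it. So $\Theta_n^+$ is constant on each of their tubes, and $J_n^+\cdot\nabla\Theta_n^+=0$. The same is true for the sign $-$, except for the pieces $\Gamma'$ and $\Gamma''$. Hence
\[
J_n^-\cdot\nabla\Theta_n^-=R\cdot\nabla\Theta_n^-=:g,
\]
and $g$ does not depend on $n\ge2$. Since $\Theta_n^+$ equals $1$ on the tube of $\Gamma'$ and $0$ on that of $\Gamma''$,
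\[
\int_{\R^3}g\,\Theta_n^+=\int_{\R^3}R'\cdot\nabla\Theta_n^-=\int_{\R^3}(\eta^1-\eta^3)\Theta_n^-=1 .
\]
The sequence $\Theta_n^+$ is eventually constant at each point, and $|\nabla\Theta_n^\pm|\le C/x_3$.

\emph{Step 5: transfer to $\Omega$.} If $d>3$, add tangential variables $y\in\R^{d-3}$. Multiply the fields by a smooth compactly supported probability density in $y$, and multiply $\Theta_n^\pm$ by a cutoff in $y$ equal to $1$ on its support.

All supports now lie in a fixed half-ball. Map it into $\Omega$ by a smooth boundary chart $\Psi$, scaled so that $cx_3\le\rho\circ\Psi\le x_3/4$. Transfer $\Theta_n^\pm$ by composition, and transfer the fields by the Piola transform, which is characterised by
\[
\int(\Psi_*U)\cdot\nabla\varphi=\int_{\R^d}U\cdot\nabla(\varphi\circ\Psi).
\]
Extend everything by zero and keep the same names. The divergence-free condition and (H3) are preserved, with $p_n=p$.

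Near the pieces of generation $n$ we have $\rho\le2^{-n}$, so $|J|\le CG(\rho)$. The field $J$ is smooth in $\Omega$ and is an $L^1$ limit of compactly supported divergence-free fields. Therefore $(p,J)$ is admissible and (H1) holds. Finally, by \eqref{sum},
\[
\int p|\nabla\Theta_n^\pm|^2\le C+C\sum_kP(2^{-k})\,4^k\,N_k8^{-k}<\infty
\]
uniformly in $n$. This is (H2), and Lemma \ref{switch} concludes the proof.
\end{proof}

\subsection{The plane: proof of Theorem \ref{B}(ii)}

In the plane the four trees have to cross. We let them take turns. At each crossing, an incompressible motion pinches one pipe and opens the other. The following lemma shows that this costs finite energy at bounded speed.

\begin{lemma}[A valve]\label{valve}
For $r>0$ there are $s_0>0$, a function $\vartheta:\R^2\times[-s_0,s_0]\to[0,1]$, and a bounded field $u(x,s)$, divergence free in $x$, with the following properties.
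\begin{itemize}
\item[(a)] $\vartheta\in H^1(D\times(-s_0,s_0))$ for every bounded open $D\subset\R^2$, and $\partial_s\vartheta+u\cdot\nabla\vartheta=0$.
\item[(b)] Outside $[-4r,4r]^2$, $u=0$ and $\vartheta$ does not depend on $s$.
\item[(c)] $\vartheta(\cdot,s_0)=1$ on a strip about the $x_1$-axis, and $\vartheta(\cdot,-s_0)=0$ on a strip about the $x_2$-axis.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a smooth even $\zeta:\R\to[0,1]$ with $\zeta=1$ on $[-\frac12,\frac12]$ and $\zeta(y)+\zeta(1/y)=1$. It vanishes for $|y|\ge2$. Choose $\xi\in C_c^\infty(-3,3)$ with $\xi(y)=y$ on $[-2,2]$, and an even $b\in C_c^\infty(-r,r)$ with $b(0)=1$ and $\int_0^rb=0$. For $0<s\le s_0$ put
\[
w=|x_1|+s\,b(x_1),\qquad y=\frac{x_2}w,\qquad\vartheta=\zeta(y),\qquad\psi=\xi(y)\int_0^{x_1}b,\qquad u=(-\partial_2\psi,\partial_1\psi).
\]
If $s_0$ is small, then $w\asymp|x_1|+s$ and (b) holds. Where $|y|\le3$ we have $|\nabla y|+|\partial_sy|\le C/w$. Since $|\int_0^{x_1}b|\le Cw$, the field $u$ is bounded. Where $|y|\le2$,
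\[
u\cdot\nabla y=b\,y\,\partial_2y=by/w=-\partial_sy ,
\]
which gives the transport equation. Moreover,
\[
\int_D\big(|\nabla\vartheta|^2+|\partial_s\vartheta|^2\big)\,dx\le C\int_{-C_D}^{C_D}\frac{dx_1}{|x_1|+s}\le C_D'\,(1+|\log s|),
\]
and this is integrable in $s$.

For $s<0$ set $\vartheta(x_1,x_2,s)=1-\vartheta(x_2,x_1,-s)$, and transform $u$ accordingly. Both one-sided limits at $s=0$ equal $\zeta(x_2/x_1)$, so (a) holds across $s=0$. Property (c) follows from $w\gtrsim s_0$ at $s=s_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}\textup{(ii)}]
\emph{Step 1: the planar skeleton.} Repeat the construction of Section \ref{sec:3d} in $\{x_2>0\}$. Dyadic squares become dyadic intervals, $m\in\{1,2\}$, and $4^n$ becomes $2^n$ in the definition of $[U]_n$. Let $N_n$ be the least power of $2$ with $N_n\ge\max_{k\le n}2^kG(1)/G(2^{-k})$. Since $\gamma<1$, \eqref{potter} gives
\begin{equation}\label{sum2}
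N_n\asymp2^n/G(2^{-n}),\qquad\text{and hence}\qquad\sum_nN_nP(2^{-n})<\infty .
\end{equation}

Place the marked points in the order $z^1,z^3,z^2,z^4$. Each of the three pairs of arcs can then still be chosen disjoint. The trees $\Gamma^j$ can be chosen to meet at only finitely many points of $B$, near each of which exactly two trees are present, one as a horizontal and one as a vertical segment.

Centre a valve at each crossing. Take $r$ so small that the closed concentric squares of half-side $8r$ are disjoint, lie in $B$, and meet the trees only in these two segments. Call the square of half-side $4r$ the \emph{inner square}. Then take $\eps$ so small that the following hold:
\begin{itemize}
\item in each square of half-side $8r$, the two tubes lie in the strips of Lemma \ref{valve}(c), and no other tube in use enters that square;
\item outside the inner squares and their copies, the functions \eqref{colour} are locally constant on the tubes in use, except for $\Theta_n^-$ on the tubes of $\Gamma'$ and $\Gamma''$.
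\end{itemize}
This is possible because there are finitely many relative positions of nearby pieces. Put a rescaled valve at each crossing in each box $\Lambda_SB$, $S\in\mathcal S_n$.

Fix a boundary chart as before, and transfer densities by push-forward. Choose a smooth probability density $p_*\asymp P(\rho)$ on $\Omega$ which, in the chart, is constant on each inner square. We compute in the chart.

\emph{Step 2: the schedule.} Divide $[0,1]$ into eight equal slots and repeat them periodically. Let $\alpha^j\ge0$ be smooth and $1$-periodic, with mean $1$ and support in slot $2j$. Let $A^j$ be a periodic primitive of $\alpha^j-1$. If tree $j$ is horizontal and tree $k$ is vertical at a crossing, let its parameter $s$ move linearly from $-s_0$ to $s_0$ during slot $2j-1$, move back during slot $2k-1$, and otherwise stay fixed. Thus all valves on tree $j$ are open to it whenever $\alpha^j\ne0$.

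In generation $n$ run this schedule with period
\[
\tau_n=c_0N_n4^{-n}P(2^{-n}),
\]
where $c_0$ is small enough that $\tau_n\le1$. Let $V_n$ be $p_*$ times the resulting velocity of the valves of generation $n$. It is divergence free, and
\[
|V_n|\le CP(2^{-n})2^{-n}/\tau_n=C'2^n/N_n .
\]
Define
\[
\widetilde Y_n=V_n+\sum_je_j\alpha^j(t/\tau_n)Y_n^j,\qquad\pi_n=\tau_n\sum_je_jA^j(t/\tau_n)(\mu_{n+1}^j-\mu_n^j).
\]
A direct computation gives $\partial_t\pi_n+\dive\widetilde Y_n=\dive Y_n$. Define $J$ and $J_n^\pm$ by \eqref{fields} with $\widetilde Y_k$ in place of $Y_k$, and put
\[
p=p_*+\sum_{k\ge0}\pi_k,\qquad p_n=p_*+\sum_{k<n}\pi_k .
\]
Each $\pi_n$ has integral zero and is supported where $\rho\asymp2^{-n}$. Also $|\pi_n|\le C\tau_n4^n/N_n=Cc_0P(2^{-n})$. For $c_0$ small, $p$ and $p_n$ therefore lie between $p_*/2$ and $2p_*$. As before, $|\widetilde Y_n|\le CG(2^{-n})$ and $\|\widetilde Y_n(t)\|_{L^1}\le C2^{-n}$. So the pairs are admissible, $(p,J)$ has type $(P,G)$, and (H1) holds.

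\emph{Step 3: the functions $\Theta_n^\pm$.} Modify \eqref{colour} at each crossing of generation less than $n$. Let $\iota_j=1$ if tree $j$ belongs to $K_n^\pm$, and $\iota_j=0$ otherwise. Let $\kappa$ be a rescaled cutoff, equal to $1$ on the inner square and supported in its double. If tree $j$ is horizontal and tree $k$ is vertical, replace $\Theta_n^\pm$ by
\[
\kappa\big(\iota_j\vartheta+\iota_k(1-\vartheta)\big)+(1-\kappa)\Theta_n^\pm .
\]
The new function depends on time only in the inner squares. There $p_n=p_*$, and Lemma \ref{valve}(a) shows that its time derivative cancels the contribution of the valve flux in (H3). By Lemma \ref{valve}(b),(c), it is constant on each tube of tree $j$ whenever that tube carries flux. Hence (H3) holds as in Section \ref{sec:3d}.

The Dirichlet integral is scale invariant in the plane, and each valve has finite mean energy over a period. By \eqref{sum2},
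\[
\int_0^2\!\!\int p|\nabla\Theta_n^\pm|^2\le C+C\sum_kN_kP(2^{-k})<\infty
\]
uniformly in $n$. This gives (H2), and Lemma \ref{switch} applies.
\end{proof}

\subsection{Two consequences}

For bounded drifts, uniqueness in $\X$ is \cite[Proposition 2.6]{Cont}. A standard argument (compare \cite{Por}) extends it to $f\in L^2(\Omega_T)$. Indeed, test the equation for the difference $u$ of two solutions with $u/\eps$ truncated at $\pm1$, and note that
\[
\frac1\eps\int_{\{|u|<\eps\}}\big(uf\cdot\nabla u-\tfrac12|\nabla u|^2\big)\le\frac\eps2\int|f|^2 .
\]
The exponent $2$ is known to be optimal on the torus for time-dependent drifts \cite{MS}. Our construction shows that it remains optimal for stationary drifts that are singular only at the wall.

\begin{corollary}
In every smooth bounded domain of dimension $d\ge3$ there is a time-independent divergence-free drift $f\in C^\infty(\Omega)$, with $|f|\lesssim\rho^{-1}\log^2(e+1/\rho)$ and $f\in L^s$ for all $s<2$, such that \eqref{FP} has a continuum of positive no-flux solutions in $\X$ starting from the uniform density.
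\end{corollary}

\begin{proof}
Apply Theorem \ref{B}(i) with $p$ constant, $P=1$ and $G(r)=r^{-1}\log^2(e+1/r)$. For $1\le s<2$ and $n\geq1$,
\[
\|Y_n\|_{L^s}^s\le\|Y_n\|_{L^\infty}^{s-1}\|Y_n\|_{L^1}\le C(2^nn^2)^{s-1}2^{-n},
\]
which decays geometrically.
\end{proof}

\begin{remark}[Non-uniqueness in law]
Take $p\in C^\infty(\bar\Omega)$ with $p\lesssim\rho^2$ and $G=1$ in Theorem \ref{B}(i). Each solution $q$ then belongs to $L^2_tH^1_0$ and has $fq\in L^1(\Omega_T)$. Its zero extension is thus a narrowly continuous probability solution of the Fokker--Planck equation on $\R^d$ with integrable drift. By the superposition principle \cite{Tre}, such a solution is the marginal flow of a weak solution of $dX=f(X)\,dt+dW$. This equation therefore has a continuum of weak solutions with different laws. All start from $p$, stay in $\bar\Omega$, and have no reflection term.
\end{remark}

%=====================================================================
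\section{The unweighted class}\label{sec:C}
%=====================================================================

In this section $\chi_\delta=\min\{1,(\rho/\delta-1)_+\}$ and $L_\delta=\{\delta<\rho<2\delta\}$. As in \cite{Cont}, the bound $p\lesssim\rho$ is used through
\begin{equation}\label{cut}
\int|\nabla\chi_\delta|+\int p|\nabla\chi_\delta|^2\le C .
\end{equation}

\subsection{Nonnegative solutions: proof of Theorem \ref{C}}

\begin{proof}
\emph{Step 1: a bounded quantity of finite energy.} Let $h^i=q^i/p\ge0$. For $k,\eps>0$ put
\[
M_\eps(a,b)=\tfrac12\Big(a+b-\sqrt{(a-b)^2+\eps^2}\Big),\qquad\Phi=e^{-M_\eps/k},\qquad g=\Phi(h^1,h^2).
\]
Since $M_\eps$ is concave, $\Phi$ is convex and $D^2(\Phi^2)\ge2D\Phi\otimes D\Phi$. Since $h^i\ge0$, the function $g$ is bounded. Lemma \ref{chain} for $\Phi^2$ and $\chi_\delta^2$ gives
\[
\frac d{dt}\int pg^2\chi_\delta^2+\int p|\nabla g|^2\chi_\delta^2\le2\int\chi_\delta\,(g^2J-pg\nabla g)\cdot\nabla\chi_\delta .
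\]
By Young's inequality, \eqref{cut} and the boundedness of $J$, it follows that $\iint p|\nabla g|^2<\infty$.

\emph{Step 2: reduction to the transport term.} We claim that
\begin{equation}\label{mono}
\int p_tg_t\le\int p_0g_0,\qquad0\le t\le T.
\end{equation}
For a Lipschitz cutoff $0\le\chi\le1$ with compact support, Lemma \ref{chain} gives
\begin{equation}\label{sub}
\int p_tg_t\chi-\int p_0g_0\chi\le\int_0^t\!\!\int gJ\cdot\nabla\chi-\frac12\int_0^t\!\!\int p\nabla g\cdot\nabla\chi .
\end{equation}
We shall use cutoffs equal to $1$ on $\{\rho\ge2\delta\}$, with $\int p|\nabla\chi|^2\le C$. For these the last term tends to $0$ as $\delta\downarrow0$, by Step 1. It remains to make the transport term small along a sequence of scales. Write $E_\delta=\int_0^T\!\int_{L_\delta}p|\nabla g|^2$, so that $\sum_nE_{2^{-n}}<\infty$. In cases (b) and (c),
\begin{equation}\label{L1}
\int_0^T\!\!\int_{L_\delta}|\nabla g|\le C\big(\delta E_\delta/P(\delta)\big)^{1/2}.
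\end{equation}

\emph{Step 3: the three cases.} In case (a) take $\chi=\chi_\delta$. Since $J\cdot\nabla\rho\to0$ uniformly at the boundary, the transport term tends to $0$.

In case (b) also take $\chi=\chi_\delta$. Let $\tilde g=g$ on $L_\delta$, and extend it to $\{\rho<\delta\}$ by the reflection $\rho\mapsto2\delta-\rho$ in normal coordinates, which are bi-Lipschitz. For a.e.\ $t$, the no-flux condition gives $\int J\cdot\nabla\varphi=\int\varphi\,\partial_tp$ for all $\varphi\in W^{1,1}(\Omega)$. With $\varphi=(1-\chi_\delta)\tilde g$ this becomes
\[
\int gJ\cdot\nabla\chi_\delta=\int(1-\chi_\delta)\big(J\cdot\nabla\tilde g-\tilde g\,\partial_tp\big).
\]
By \eqref{L1}, the transport term is at most $C(\delta E_\delta/P(\delta))^{1/2}+C\delta$. Since $\sum_n2^nP(2^{-n})=\infty$ and $\sum_nE_{2^{-n}}<\infty$, this tends to $0$ along a subsequence of $\delta=2^{-n}$.

In case (c), $J$ is divergence free with zero normal flux. In a collar of the boundary we can therefore write $J=\nabla^\perp\psi$, with $\psi$ Lipschitz and $\psi=0$ on $\partial\Omega$. Let $\zeta:\R\to[0,1]$ be a test function equal to $1$ near $0$, and put
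\[
\theta=\sqrt{\delta P(\delta)},\qquad\chi=1-(1-\chi_\delta)\,\zeta(\psi/\theta).
\]
This cutoff vanishes near $\partial\Omega$, and $\int p|\nabla\chi|^2\le C+C\delta P(\delta)/\theta^2\le C$. Since $J\cdot\nabla\psi=0$,
\[
J\cdot\nabla\chi=\nabla^\perp\psi_\theta\cdot\nabla\chi_\delta,\qquad\psi_\theta:=\int_0^\psi\zeta(s/\theta)\,ds,\qquad|\psi_\theta|\le C\theta .
\]
Integrating by parts and using \eqref{L1}, we bound the transport term by
\[
\frac{C\theta}\delta\int_0^T\!\!\int_{L_\delta}|\nabla g|\le CE_\delta^{1/2}\longrightarrow0 .
\]
This proves \eqref{mono} in all three cases.

\emph{Step 4: conclusion.} Let $\eps\downarrow0$ in \eqref{mono} and write $m=\min(h^1,h^2)$. Since $\int p_t=1$,
\[
\int p_t\,k\big(1-e^{-m_t/k}\big)\ge\int p_0\,k\big(1-e^{-m_0/k}\big).
\]
As $k\to\infty$, monotone convergence gives $\int\min(q_t^1,q_t^2)\ge\int\min(q_0^1,q_0^2)$. The no-flux condition gives $\int q_t^i=\int q_0^i$ for a.e.\ $t$, so $\int q_t^i\le\int q_0^i$ for every $t$ by Fatou's lemma. The identity $|a-b|=a+b-2\min(a,b)$ finishes the proof.
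\end{proof}

\subsection{Signed solutions: proof of Theorem \ref{S}}

In this example positive and negative mass enter at the same boundary point, so the no-flux condition detects neither.

\begin{proof}
\emph{Step 1: a stationary solution.} Map the disc onto the upper half-plane by $w=w_1+iw_2=i(1+z)/(1-z)$. The reflection $z\mapsto\bar z$ changes the sign of $w_1$, and ``odd'' and ``even'' will refer to it. Define
\[
p=c\,w_2e^{-|w|^2},\qquad J=0,\qquad q=w_2e^{-w_2^2}F(w_1),\qquad F(s)=e^{-s^2}\int_0^se^{r^2}dr,
\]
where $c$ normalises $p$. The density $p$ is smooth on the closed disc, positive inside and zero on the circle. So \eqref{W} holds.

The function $F$ is bounded and $F,F'\in L^2(\R)$. By conformal invariance of the Dirichlet integral, $q\in\X$. Its flux is
\[
J_q=-\tfrac12p\nabla(q/p)=-\tfrac12w_2e^{-w_2^2}\,\nabla w_1 .
\]
This field is divergence free, because $w_1$ is harmonic and $\nabla w_1\cdot\nabla w_2=0$. It is integrable, because $|dz/dw|=2|w+i|^{-2}$. Thus $q$ is an odd stationary interior solution.

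\emph{Step 2: the boundary condition.} We show that every odd interior solution $u\in\X$ with $|u|\le|q|$ is a no-flux solution. This applies to $q$ itself.

First, $J_u\in L^1$, since $|fu|\le|J_q|+\frac12|\nabla q|$. Even test functions contribute nothing to \eqref{NF}. An odd test function vanishes at $z=1$, so it can be cut off near that point with uniformly bounded gradient. By dominated convergence, it suffices to consider test functions $\varphi$ vanishing near $z=1$.

Away from $z=1$ the ratio $h=u/p$ is bounded. Let $\kappa$ be a smooth function vanishing near $z=1$ and equal to $1$ on the spatial support of $\varphi$. Lemma \ref{chain} with $\Phi=h^2$ and $\chi=(\kappa\chi_\delta)^2$, together with \eqref{cut}, gives $\iint\kappa^2p|\nabla h|^2<\infty$. Hence $\iint\varphi\,p\nabla h\cdot\nabla\chi_\delta\to0$. Testing with $\varphi\chi_\delta$ and letting $\delta\downarrow0$ gives \eqref{NF}.

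\emph{Step 3: a second solution.} Exhaust the half-disc $\Omega^+=\{w_1>0\}$ by increasing smooth domains $D_n\Subset\Omega^+$. Let $u_n$ solve the Fokker--Planck equation in $D_n$ with initial datum $q$ and zero Dirichlet data, and extend it by zero. By comparison, $0\le u_n\le u_{n+1}\le q$ on $\Omega^+$. Since $-\Delta_w\log p=4+w_2^{-2}$,
\[
\frac d{dt}\int u_n^2+\int|\nabla u_n|^2=-\frac12\int u_n^2\,\Delta\log p\le\frac12\int_{\{w_2>0\}}q^2\,(4+w_2^{-2})\,dw<\infty .
\]
So $u=\lim u_n$ belongs to $L^2_tH^1_0(\Omega^+)$. As $p$ is even, the odd extension of $u$ is an interior solution in the disc with datum $q$. By Step 2 it is a no-flux solution in $\X$.

\emph{Step 4: the two solutions differ.} On $\Omega^+$, the function $\varphi=\arctan w_1$ is positive and bounded, and
\[
\mathcal A\varphi:=\tfrac12\Delta\varphi+f\cdot\nabla\varphi=-|w'(z)|^2\Big(\frac{w_1}{(1+w_1^2)^2}+\frac{w_1}{1+w_1^2}\Big)<0 .
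\]
Since $\partial_\nu u_n\le0$ on $\partial D_n$, Green's formula and monotone convergence give
\[
\int_{\Omega^+}u_t\,\varphi\le\int_{\Omega^+}q\,\varphi+\int_0^t\!\!\int_{\Omega^+}u\,\mathcal A\varphi .
\]
If $u$ were equal to $q$, the last term would be strictly negative and the other two would be equal. Hence $u\ne q$.
\end{proof}

%=====================================================================
\section{Discussion and extensions}\label{sec:disc}
%=====================================================================

The boundary current of \cite{Cont} shows that a deterministic sampler can lose its compressibility bound while the density flow stays unique; see \cite{Cont2} for the consequences for constrained generative models. Our results show that the margin is small. At a linear vacuum, a flux larger by slightly more than one logarithm can make the density flow itself non-unique. The proof also shows that smoothing the flux near the wall does not select a solution, since the two solutions in Lemma \ref{switch} are both limits of problems with compactly supported fluxes.

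Three questions remain. First, Theorem \ref{C} treats only bounded fluxes, and we do not know whether \eqref{D} gives uniqueness among all nonnegative solutions when $G$ is unbounded. Second, Theorem \ref{A} excludes the endpoint $\beta=0$, $\gamma=1$, where Lemma \ref{hardy} is not available for $W=G$. Third, the density in our planar example oscillates rapidly in time, and it would be interesting to reach the same threshold in the plane with a fixed density.

\end{document}
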